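# Exact Composition of Diffusion Scores Requires Orthogonal Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when adding the scores of diffusion models yields the score of the combined concept at every noise level. Factorization in an orthogonal basis is known to be sufficient, but it has been unclear whether concepts that are separated only in a nonlinear feature space can also compose. We give a necessary and sufficient condition for arbitrary analytic concepts of adjustable strength, over any base distribution that contains some Gaussian noise. The condition forces the concepts, apart from linear terms, to act on fixed, mutually orthogonal subspaces of the data space. In dimension $d$, exactness at $2d+1$ strengths per concept already implies it. Three strengths suffice under a nondegeneracy assumption, and two do not. When the concepts use every direction, the known sufficient condition is necessary. When they do not, we construct exact compositions that it misses.

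## 1 Introduction and Related Work

Compositional generation combines models of separate concepts into a model of their conjunction. For diffusion models, the standard rule adds to a base score the change that each concept makes to it (Liu et al., 2022). On clean data this produces the score of the desired product distribution. A sampler, however, needs the scores of the noised product, and multiplying densities does not generally commute with adding noise (Du et al., 2023; Razafindralambo et al., 2026). The discrepancy can be treated with Markov chain steps (Du et al., 2023) or Feynman–Kac weights (Skreta et al., 2025), at additional cost.

Bradley et al. (2025) found a setting in which no correction is needed. The base distribution has independent blocks in an orthogonal basis, and each concept changes one block. If the blocks exist only in a nonlinear feature space, the clean product is still the right target, but they showed that diffusion sampling can fail. These results leave open which nonlinear concepts compose, and over which base distributions.

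We study this question for concepts that can be applied at several strengths, as with classifier and reward tilts. We assume no feature map, factorization or parametric form. Theorem 1 characterizes exact composition by one identity involving the gradients of the clean concepts and the denoising covariance of the base model. Theorem 2 shows that even approximate composition at small noise forces orthogonality, over any smooth positive base density.

The closest works are Bradley et al. (2025) and Soiffer et al. (2026). The latter show that the Feynman–Kac correction is trivial under factorization. Both deduce exactness from an assumed structure, whereas we deduce the structure from exactness. We know of no earlier converse of this kind for general nonlinear concepts.

## 2 Composition Theory

### 2.1 Exactness Property

Table 1 places our results among existing ones. Appendix A.4 gives details.

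**Table 1: Results on adding scores.**

| Approach | Setting | Conclusion |
|---|---|---|
| Du et al. (2023) | General products | Inexact in general |
| Skreta et al. (2025) | General products | Formula for the correction |
| Bradley et al. (2025) | Orthogonal factorization | Exact |
| Soiffer et al. (2026) | Coordinate factorization | Correction is trivial |
| **Theorem 1** | Analytic concepts | Necessary and sufficient condition |
| **Theorem 2** | Analytic concepts, bounded Hessian | Error $o(t^3)$ forces orthogonality |

Let $p$ be a smooth positive density on $\mathbb R^d$. Let $X\sim p$ and $X_t=X+\sqrt t\,Z$, with $Z$ an independent standard Gaussian. Variance-preserving schedules differ only by a rescaling. Write $p_t$ for the density of $X_t$, and
$$C_t(x)=\operatorname{Cov}(X\mid X_t=x)=tI+t^2\nabla^2\log p_t(x).$$

A *concept* is a smooth function $f_i:\mathbb R^d\to\mathbb R$, such as a classifier log-probability, a reward, or the log-ratio of a conditional density to $p$. Given $n\ge2$ concepts and strengths $\alpha\in\mathbb R^n$, the target is
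$$p^\alpha\propto p\,\exp\Big(\sum_i\alpha_if_i\Big).$$
Let $s_t^\alpha$ be the score of $p^\alpha*\mathcal N(0,tI)$. The strengths range over $S=S_1\times\dots\times S_n$, where $0\in S_i\subset\mathbb R$. We assume that $p^\alpha$ is normalizable for every $\alpha\in S$.

**Definition 1 (Exact Composition).** Composition is *exact on $S$* if, for all $\alpha\in S$ and $t>0$,
$$\underbrace{s_t^\alpha}_{\text{target score}}=\underbrace{s_t^0+\sum_i\big(s_t^{\alpha_ie_i}-s_t^0\big)}_{\text{composed score}}.\tag{1}$$

Guidance often replaces the $i$-th summand by $\alpha_i(s_t^{e_i}-s_t^0)$. If that rule equals $s_t^\alpha$ throughout $S$, then (1) holds as well. Our necessary conditions therefore apply to it.

Each concept has a *curvature subspace*
$$V_i=\operatorname{span}\{\nabla f_i(y)-\nabla f_i(y'):y,y'\in\mathbb R^d\},$$
which is also the span of the ranges of its Hessians. With $P_i$ the orthogonal projection onto $V_i$,
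$$f_i(x)=\tilde f_i(P_ix)+a_i\cdot x,\qquad a_i\perp V_i.\tag{2}$$

We call $f_i$ and $f_j$ *orthogonal* if $\nabla f_i(y)\cdot\nabla f_j(y')$ does not depend on $(y,y')$. Equivalently, $V_i\perp V_j$, $a_i\perp V_j$ and $a_j\perp V_i$. Only the linear terms may overlap.

We call $f_i$ *anchored* if the restriction of $|\nabla f_i|^2$ to $V_i$ has a strict local minimum.

### 2.2 Our Conditions

The proofs of both theorems, and a discussion of their assumptions, are in Appendix A.

**Theorem 1 (Exact Composition).** *Suppose that:*

1. *(Noise Floor) $p=\mu*\mathcal N(0,t_0I)$ for some probability measure $\mu$ and some $t_0>0$.*
2. *(Analytic Concepts) Each $f_i$ is real-analytic on $\mathbb R^d$.*
3. *(Sufficient Strengths) For each $i$, either $|S_i|\ge2d+1$, or $|S_i|\ge3$ and $f_i$ is anchored.*

*Then composition is exact on $S$ if and only if, for all $i\ne j$ and $t>0$,*
$$\nabla f_i(y)^\top C_t(x)\,\nabla f_j(y')\quad\text{does not depend on }(x,y,y').\tag{3}$$
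*In that case the concepts are pairwise orthogonal.*

The three points in (3) are unrelated, so the condition is global. It also makes no reference to $S$. Exactness on a grid satisfying Assumption 3 therefore gives exactness wherever the distributions in (1) are defined.

**Theorem 2 (Approximate Composition).** *Let $n=2$, and let $p$ be any smooth positive density. Suppose that:*

1. *(Regular Concepts) $f_1$ and $f_2$ are real-analytic, and one of them has a bounded Hessian.*
2. *(Three Strengths) $|S_1|\ge3$ and $|S_2|\ge3$.*
3. *(Small Error) For every $\alpha\in S$ and every $x$ in some open ball, the two sides of (1) differ by $o(t^3)$ as $t\to0$.*

*Then $f_1$ and $f_2$ are orthogonal.*

## 3 Consequences and Counterexamples

### 3.1 When Factorization Is Necessary

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\sum_i\dim V_i\ge d$. Then composition is exact if and only if all of the following hold:*

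- *$\mathbb R^d$ is the orthogonal sum of the $V_i$;*
- *each $f_i$ depends only on $P_ix$;*
- *$P_1X,\dots,P_nX$ are independent.*

*Proof.* If composition is exact, the $V_i$ are orthogonal and hence span $\mathbb R^d$. Each $a_i$ is orthogonal to all of them, so it is zero. Condition (3) gives $P_i\nabla^2\log p_t\,P_j=0$ for $i\ne j$. Letting $t\to0$ shows that $\log p$ is a sum over the blocks.

Conversely, independent orthogonal blocks remain independent given $X_t$, which gives (3). ∎

This answers the feature-space question when the concepts cover all features. Let $(\Phi_1,\dots,\Phi_n)$ be an analytic diffeomorphism of $\mathbb R^d$ with blocks of sizes $d_i$. Let $f_i=h_i\circ\Phi_i$, where each $h_i$ is analytic and has a nondegenerate critical point. At a preimage of that point, $\nabla^2f_i$ has rank $d_i$, so $\sum_i\dim V_i\ge d$. Under the assumptions of Theorem 1, such concepts compose exactly only if the model already factorizes in an orthogonal basis.

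Orthogonality also shows that a concept whose Hessian is nonsingular at a single point composes only with constants.

### 3.2 Limits of the Conclusions

Let
$$A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
For $\epsilon,\delta\in\{\pm1\}$, let $\gamma_{\epsilon\delta}$ be the centered Gaussian density on $\mathbb R^2$ with precision $2I+\epsilon A+\delta B$. Since $(\epsilon A+\delta B)^2=2I$, its precision at noise level $t$ has the form
$$b_0(t)I+b_1(t)(\epsilon A+\delta B),\tag{4}$$
with $b_0,b_1$ independent of the signs.

**Example 1 (Two strengths are not enough).** Take $p=\gamma_{-1,-1}$, $f_1(z)=-z^\top Az$, $f_2(z)=-z^\top Bz$ and $S=\{0,1\}^2$. The four targets are the four densities $\gamma_{\epsilon\delta}$. By (4), their noised scores are affine in $\alpha$, so composition is exact.

Both concepts are anchored and have bounded Hessians, yet $V_1=V_2=\mathbb R^2$. The number three is thus optimal in both theorems.

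**Example 2 (Unused directions need not factorize).** On $\mathbb R^4$, with coordinates $(x_1,x_2,z)$, take
$$p=\tfrac14\sum_{\epsilon,\delta}\mathcal N(x_1;\epsilon,1)\,\mathcal N(x_2;\delta,1)\,\gamma_{\epsilon\delta}(z).$$
By (4), up to a function of $t$,
$$\log p_t=-\frac{x_1^2+x_2^2}{2(1+t)}-\frac{b_0|z|^2}{2}+\log\cosh\Big(\frac{x_1}{1+t}-\frac{b_1z^\top Az}{2}\Big)+\log\cosh\Big(\frac{x_2}{1+t}-\frac{b_1z^\top Bz}{2}\Big).$$
Hence $\partial_{x_1}\partial_{x_2}\log p_t=0$. By Theorem 1, $f_1=-x_1^2$ and $f_2=-x_2^2$ compose exactly at all nonnegative strengths.

Suppose that $p$ were a product over $L\oplus L^\perp$ with $e_1\in L$ and $e_2\in L^\perp$. Every Hessian of $\log p$ would preserve both subspaces. Applying these Hessians to $e_1$ shows that $L$ contains the whole $z$-plane. Applying them to $e_2$ shows the same for $L^\perp$, a contradiction. So (3) is strictly weaker than orthogonal factorization.

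## 4 Conclusion and Future Work

We characterized exact score composition for analytic concepts of adjustable strength. Such concepts must be orthogonal in the space where the noise is added, and (3) specifies the admissible base distributions.

Three questions remain. We do not classify exact compositions in which each concept has only one nonzero strength, where Example 1 shows that the answer is different. We do not treat nonanalytic concepts, such as ReLU classifiers. Finally, our results concern the score along the noise path, and do not exclude that errors at different noise levels cancel in a particular sampler.

## Appendix A: Composition Theory

### A.1 Notation and Terminology

| Symbol | Meaning |
|---|---|
| $\mathcal O$ | Real-analytic functions on $\mathbb R^d$ |
| $q_{[t]}$ | The formal series $\sum_m (t/2)^m\Delta^mq/m!$ |
| $W[r]$ | The formal series $\log\,(pe^r)_{[t]}$ |
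| $w$, $\psi[r]$ | $W[0]$ and $W[r]-W[0]$ |
| $D[r,r']$ | The defect $W[r+r']-W[r]-W[r']+W[0]$ |
| $H_f$ | The Hessian of $f$ |

A formal series is *spatially constant* if none of its coefficients depends on $x$. Substitutions such as $q(x+t\theta)$ in a formal series mean Taylor expansion.

For a single concept $f$, we write $V,P,a$ for the objects in (2). A function $q$ is *adapted to $f$* if $\nabla f(y)\cdot\nabla q(x)$ does not depend on $(x,y)$. Equivalently, $\partial_vq=0$ for all $v\in V$, and $\partial_aq$ is constant.

### A.2 Discussion of the Assumed Conditions

**Noise floor.** The measure $\mu$ is arbitrary and $t_0$ may be arbitrarily small. Every finite mixture of nondegenerate Gaussians qualifies. The assumption gives $\log p\in\mathcal O$. It also makes $t\mapsto\nabla^2\log p_t(x)$ analytic on $(-t_0,\infty)$. Indeed, the Gaussian integral and its spatial derivatives are holomorphic for $\operatorname{Re}t>-t_0$, and $p_t(x)>0$ for real $t$.

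**Analytic concepts.** Feedforward networks with tanh, softplus, GELU or SiLU activations are analytic and have bounded Hessians. The same is true of the log-ratio of two compactly supported distributions blurred by the same Gaussian. Smoothness alone would not suffice in Theorem 2: two nonzero bump functions with disjoint supports have zero formal defect but are not orthogonal.

**Anchors.** A concept is anchored whenever $\tilde f$ has an isolated critical point in $V$. This includes all polynomials of degree at most two. We do not claim that $2d+1$ is optimal for other concepts.

### A.3 Proofs

#### A.3.1 Preliminaries

**Small-noise expansion.** Let $q$ be smooth, positive and integrable. Then $q*\mathcal N(0,tI)$ is smooth in $(x,t)$ up to $t=0$, with Taylor series $q_{[t]}$.

To see this on a ball, split $q$ with a smooth compactly supported cutoff equal to one near the closed ball. The claim holds for the compactly supported part by the heat equation. The contribution of the other part, with all its derivatives, is $O(t^m)$ on the ball for every $m$, by integrability and Gaussian decay.

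Consequently, when only two strengths $\alpha,\beta$ are nonzero, the difference of the two sides of (1) has Taylor series $\nabla D[\alpha f,\beta g]$, where $f,g$ are the corresponding concepts.

**Recursion.** The logarithm $W=\sum_mW_mt^m$ of a formal heat solution satisfies $\partial_tW=\frac12\Delta W+\frac12|\nabla W|^2$, that is,
$$(m+1)W_{m+1}=\tfrac12\Delta W_m+\tfrac12\sum_{j+l=m}\nabla W_j\cdot\nabla W_l.\tag{5}$$

**Products.** On a product, $\Delta$ acts as $\Delta_1+\Delta_2+2\nabla_1\cdot\nabla_2$, where the subscripts indicate the factor. These operators commute. Exponentiating gives the Wick formula, valid in any orthonormal coordinates:
$$(Eq)_{[t]}=\sum_\gamma\frac{t^{|\gamma|}}{\gamma!}\,\partial^\gamma E_{[t]}\;\partial^\gamma q_{[t]}.\tag{6}$$
Here $\gamma$ runs over multi-indices. Taking $E=e^{\ell_\theta}$ with $\ell_\theta(x)=\theta\cdot x$ gives
$$\psi[\ell_\theta]=\theta\cdot x+\tfrac t2|\theta|^2+w(x+t\theta)-w(x),\qquad D[r,\ell_\theta]=\psi[r](x+t\theta)-\psi[r](x).\tag{7}$$

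The following lemma turns local identities into global ones.

**Lemma 1 (Rigidity).** *Let $f,q\in\mathcal O$, and write the Taylor expansion*
$$\Gamma(y,\tau):=q\big(y+\tau\nabla f(y)\big)-q(y)=\sum_{j\ge1}\Gamma_j(y)\tau^j.$$
*Suppose that $\Gamma_1,\dots,\Gamma_N$ are constant, where either $N=2d$, or $N=2$ and $f$ is anchored. Then $q$ is adapted to $f$.*

*Proof.* Write $\xi=\nabla f(y)$, $H=H_f(y)$ and $c_j(y)=\xi^\top H^j\nabla q(y)$.

**Step 1: moments.** Differentiating in $y$ gives
$$\nabla_y\Gamma=(I+\tau H)\nabla q(y+\tau\xi)-\nabla q(y).\tag{8}$$
Hence, for small $\tau$,
$$\partial_\tau\Gamma=\xi\cdot\nabla q(y+\tau\xi)=\xi^\top(I+\tau H)^{-1}\big(\nabla q(y)+\nabla_y\Gamma\big).$$
If $\Gamma_1,\dots,\Gamma_j$ are constant, then $\nabla_y\Gamma=O(\tau^{j+1})$, and so
$$(j+1)\Gamma_{j+1}=(-1)^jc_j.\tag{9}$$
This also holds for $j=0$. Thus $c_0,\dots,c_{N-1}$ are constant.

It remains to prove that $\partial_vq=0$ for all $v\in V$, because then $\partial_aq=c_0$. Steps 2 and 3 treat $N=2d$, and Step 4 treats the anchored case.

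**Step 2: extension to whole lines.** Fix $y,y'$. By Cayley–Hamilton, the sequence $c_j(y)-c_j(y')$ satisfies a monic linear recurrence of order $2d$, given by the product of the characteristic polynomials of $H_f(y)$ and $H_f(y')$. Its first $2d$ terms vanish, so all terms vanish.

By (9) and induction, every $\Gamma_j$ is constant. Since $\Gamma(y,\cdot)$ is analytic on $\mathbb R$, the value $\Gamma(y,\tau)$ is independent of $y$ for every real $\tau$.

**Step 3: focal points.** Let $\mathcal Q$ be the set of all $q\in\mathcal O$ with this last property. For $q\in\mathcal Q$, equation (8) reads
$$(I+\tau H)\nabla q(y+\tau\xi)=\nabla q(y)\qquad(\tau\in\mathbb R).\tag{10}$$
Suppose that $Hv=\lambda v$ with $\lambda\ne0$. Set $\tau=-1/\lambda$ and take the inner product with $v$. Since $H$ is symmetric, we obtain $v\cdot\nabla q(y)=0$. Therefore
$$H_f(y)\nabla q(y)=0\qquad\text{for all }y\text{ and all }q\in\mathcal Q.\tag{11}$$

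Equation (10) now becomes $(I+\tau H)\big(\nabla q(y+\tau\xi)-\nabla q(y)\big)=0$. So $\nabla q(y+\tau\xi)=\nabla q(y)$ for all but finitely many $\tau$, and by continuity for all $\tau$. Thus $\mathcal Q$ is closed under partial differentiation.

Fix $y$ and a vector $v$ in the range of $H_f(y)$. Applying (11) to every $\partial^\gamma q$ shows that $\partial_vq$ has zero Taylor series at $y$. By analyticity it vanishes on $\mathbb R^d$. Such vectors $v$ span $V$.

**Step 4: the anchored case.** The function $F=\frac12|\nabla f|^2$ depends only on $Px$, and $c_1=\nabla F\cdot\nabla q$. Let $v_0$ be a strict local minimum of $F$ on $V$. Evaluating at $v_0$ gives $c_1=0$, so $q$ is constant along the flow of $-\nabla F$.

The gradient inequality of Łojasiewicz (1965) states that, for analytic $F$, there are $C>0$ and $\rho\in(0,1)$ with $|F-F(v_0)|^\rho\le C|\nabla F|$ near $v_0$. Hence $v_0$ is an isolated critical point of $F$ in $V$. Trajectories in $V$ that start near $v_0$ stay near it because $F$ decreases, and so they converge to it.

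It follows that $q(v+z)=q(v_0+z)$ for $v\in V$ near $v_0$ and all $z\in V^\perp$. Analyticity extends this to all $v\in V$. ∎

#### A.3.2 Proof of Theorem 1

We first show that a concept with enough strengths constrains its partner to every order in the noise.

**Proposition 1.** *Let $\log p,f,r\in\mathcal O$, and let $N$ be as in Lemma 1. Suppose that $D[\alpha f,r]$ is spatially constant for $N+1$ distinct values of $\alpha$. Then there is a series $\kappa\in\mathbb R[[t]]$ such that, for all $x$, $y$ and real $\alpha$,*
$$\nabla f(y)\cdot\nabla\psi[r](x)=\kappa,\qquad D[\alpha f,r]=\alpha t\kappa.$$

*Proof.* Choose orthonormal coordinates adapted to $V\oplus V^\perp$. Write $\psi=\psi[r]=\sum_m\psi_mt^m$.

**Step 1: the scale $\tau=\alpha t$.** Let $E=e^{\alpha f}$. By (5) and induction, the coefficient of $t^m$ in $\log E_{[t]}$ is a polynomial in $\alpha$ of degree at most $m+1$, with no constant term. Hence
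$$\log E_{[t]}=\alpha\,U(x,t,\alpha t)\qquad\text{for some }U\in\mathcal O[[t,\tau]].$$
Let $u=U|_{t=0}$. The terms of top degree in (5) give $\partial_\tau u=\frac12|\nabla u|^2$ and $u|_{\tau=0}=f$. It follows that
$$\nabla u\big(y-\tau\nabla f(y),\tau\big)=\nabla f(y).\tag{12}$$
Indeed, the difference $\zeta(\tau)$ of the two sides satisfies $\zeta'=(\nabla^2u)\zeta$ and $\zeta(0)=0$.

**Step 2: an operator for the tilt.** Define
$$Tq=\sum_\gamma\frac1{\gamma!}\big[(t\partial+\tau\nabla U)^\gamma1\big]\,\partial^\gamma q.$$
The bracket has total order at least $|\gamma|$ in $(t,\tau)$, so $T$ is well defined on $\mathcal O[[t,\tau]]$. At $\tau=\alpha t$, the bracket equals $t^{|\gamma|}\partial^\gamma E_{[t]}/E_{[t]}$. By (6), $D[\alpha f,r]$ is therefore the value at $\tau=\alpha t$ of
$$\mathcal D=\log T(e^{w+\psi})-\log T(e^w)-\psi.\tag{13}$$

We need two properties of $T$. In the congruences below, $t$ and $\tau$ are independent variables.

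(a) Modulo $t$, the bracket equals $(\tau\nabla u)^\gamma$. Thus $Tq\equiv q(x+\tau\nabla u)\pmod t$.

(b) Suppose that the coefficients of $\chi\in\mathcal O[t]$ are adapted to $f$, and put $\kappa_\chi=\partial_a\chi\in\mathbb R[t]$. Then
$$T(e^\chi q)=e^{\chi+\tau\kappa_\chi}\,Tq.$$

To verify (b), note from (2) that $U=\tilde U(Px,t,\tau)+a\cdot x+\frac\tau2|a|^2$. So $T$ is translation by $\tau a$, followed by an operator that differentiates only along $V$. The translation multiplies $e^\chi$ by $e^{\tau\kappa_\chi}$. The second operator commutes with multiplication by $e^\chi$.

**Step 3: induction on the order.** Let $m\ge0$, and suppose that $\psi_0,\dots,\psi_{m-1}$ are adapted to $f$. Put $\chi=\sum_{l<m}\psi_lt^l$. Applying (b) and then (a) to (13) gives
$$\mathcal D\equiv\tau\kappa_\chi+t^m\big[\psi_m(x+\tau\nabla u)-\psi_m(x)\big]\pmod{t^{m+1}}.\tag{14}$$
For $m=0$ this follows directly from (a). For $m\ge1$, use
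$$T(e^{w+\psi-\chi})\equiv Te^w+t^m\,T(e^w\psi_m)\pmod{t^{m+1}}$$
and expand the logarithm.

Write the bracket in (14) as $\sum_{j\ge1}R_j(x)\tau^j$, and substitute $\tau=\alpha t$. The coefficient of $t^{m+j}$ in $\nabla D[\alpha f,r]$ is a polynomial in $\alpha$ of degree at most $j$. Its coefficient of $\alpha^j$ is $\nabla R_j$, because the terms omitted in (14) contribute degree at most $j-1$. This polynomial has $N+1$ zeros. Hence $R_1,\dots,R_N$ are constant.

Now substitute $x=y-\tau\nabla f(y)$ in the bracket. By (12), it becomes $\psi_m(y)-\psi_m(y-\tau\nabla f(y))$. Its coefficients up to order $\tau^N$ are still the constants $R_j$. Lemma 1 shows that $\psi_m$ is adapted to $f$, which completes the induction.

The first conclusion holds with $\kappa=\partial_a\psi$. Since (14) holds for every $m$, we also have $\mathcal D=\tau\kappa$. ∎

**Necessity of (3).** Fix $i\ne j$, set all other strengths to zero, and write $f=f_i$, $g=f_j$. Exactness makes $D[\alpha f,\beta g]$ spatially constant on $S_i\times S_j$. For each $\beta\in S_j$, Proposition 1 gives a series $\kappa_\beta$ with
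$$\nabla f(y)\cdot\nabla\psi[\beta g](x)=\kappa_\beta.$$

Fix $y$ and $\lambda\in\mathbb R$, and let $\theta=\lambda\nabla f(y)$. By (7),
$$D[\beta g,\ell_\theta]=\lambda t\kappa_\beta\qquad(\beta\in S_j).$$
This is spatially constant, so Proposition 1 applies again, now to $g$ and $\ell_\theta$. It gives a series $\kappa'$ with
$$\nabla g(y')\cdot\nabla\psi[\ell_\theta](x)=\kappa',\qquad \beta t\kappa'=\lambda t\kappa_\beta.$$
Fix a nonzero $\beta\in S_j$ and use (7):
$$\nabla g(y')\cdot\big(\theta+\nabla w(x+t\theta)-\nabla w(x)\big)=\lambda\kappa_\beta/\beta.$$
Each coefficient in $t$ is a polynomial in $\lambda$. Comparing the linear terms yields
$$\nabla g(y')^\top\big(I+t\nabla^2w(x)\big)\nabla f(y)=\kappa_\beta/\beta.\tag{15}$$

The left side is the Taylor series of $\nabla g(y')^\top\big(I+t\nabla^2\log p_t(x)\big)\nabla f(y)$, which is analytic for $t>-t_0$. The right side does not depend on $(x,y,y')$, so neither does this function. Multiplying by $t>0$ gives (3). Setting $t=0$ gives orthogonality.

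**Sufficiency of (3).** Fix $x$ and $t>0$. Let $\nu$ be the law of $X$ given $X_t=x$, and let $K(\theta)=\log\mathbb E_\nu e^{\theta\cdot X}$. This is finite everywhere. Tilting $\nu$ by $\theta$ gives the posterior at $x+t\theta$, so $\nabla^2K(\theta)=C_t(x+t\theta)$.

Let $k_{ij}(t)$ be the value in (3). Taking differences in $y$ and in $y'$ shows that, for $i\ne j$, $v_i\in V_i$ and $v_j\in V_j$,
$$v_i^\top C_tv_j=0,\qquad v_i^\top C_ta_j=0,\qquad a_i^\top C_ta_j=k_{ij}(t)$$
at every point. These are the mixed second derivatives of $K\big(\sum_i(v_i+\alpha_ia_i)\big)$ between the blocks $(v_i,\alpha_i)$. Since $K(0)=0$, integration gives
$$K\Big(\sum_i(v_i+\alpha_ia_i)\Big)=\sum_iK(v_i+\alpha_ia_i)+c,\qquad c=\sum_{i<j}k_{ij}(t)\alpha_i\alpha_j.\tag{16}$$

Fix $\alpha\in S$. Let $M$ be the image of the measure $e^{\sum_i\alpha_ia_i\cdot y}\nu(dy)$ under $y\mapsto(P_1y,\dots,P_ny)$. Let $M_i$ be the image of $e^{\alpha_ia_i\cdot y}\nu(dy)$ under $P_i$. By (16) and uniqueness of Laplace transforms, $M=e^c\,M_1\otimes\dots\otimes M_n$. Integrating the nonnegative function $\prod_ie^{\alpha_i\tilde f_i}$ gives
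$$\mathbb E_\nu\,e^{\sum_i\alpha_if_i(X)}=e^c\prod_i\mathbb E_\nu\,e^{\alpha_if_i(X)}.$$

The noised density of $p^\alpha$ at $x$ is proportional to $p_t(x)$ times the left side. The constant $c$ does not depend on $x$. Taking logarithmic gradients gives (1). ∎

#### A.3.3 Proof of Theorem 2

Call the concepts $f$ and $g$, where $g$ has a bounded Hessian. Let $F=\frac12|\nabla f|^2$ and $G=\frac12|\nabla g|^2$. In this proof, the formal series have smooth coefficients.

**Step 1: removing the base.** Put $\varphi_\alpha=\psi[\alpha f]$, $\psi_\beta=\psi[\beta g]$ and $D=D[\alpha f,\beta g]$. Combining the four equations for $W$ gives
$$\partial_tD=\tfrac12\Delta D+\nabla(w+\varphi_\alpha+\psi_\beta)\cdot\nabla D+\tfrac12|\nabla D|^2+\nabla\varphi_\alpha\cdot\nabla\psi_\beta.\tag{17}$$
By assumption, $\nabla D\equiv0\pmod{t^4}$ on the ball. So $\nabla\varphi_\alpha\cdot\nabla\psi_\beta$ is spatially constant there, modulo $t^3$.

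By (5), for $\alpha\ne0$,
$$\varphi_\alpha/\alpha=f+t\big(\tfrac12\Delta f+\nabla\log p\cdot\nabla f+\alpha F\big)+O(t^2).$$
Subtracting this expression at two nonzero strengths cancels the base term at order $t$. The real span of the $\varphi_\alpha$ therefore contains series $f+O(t)$ and $tF+O(t^2)$. Likewise, the span of the $\psi_\beta$ contains $g+O(t)$ and $tG+O(t^2)$. By bilinearity, the four functions
$$\nabla f\cdot\nabla g,\qquad\nabla F\cdot\nabla g,\qquad\nabla f\cdot\nabla G,\qquad k:=\nabla F\cdot\nabla G\tag{18}$$
are constant on the ball. By analyticity they are constant on $\mathbb R^d$.

**Step 2: a curvature identity.** Write $\xi=\nabla f$ and $\eta=\nabla g$. Differentiating $\xi\cdot\eta$ gives $v:=H_f\eta=-H_g\xi$. Let
$$J_f=\nabla^3f(\xi,\eta,\eta),\qquad J_g=\nabla^3g(\xi,\xi,\eta).$$
The Hessian of $\xi\cdot\eta$ vanishes. Evaluating it on $(\xi,\eta)$ gives
$$J_f+J_g+k-|v|^2=0.$$
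Differentiating the constant $\nabla F\cdot\nabla g=\xi^\top H_f\eta$ along $\eta$ gives $J_f+|v|^2+k=0$. Symmetrically, $J_g+|v|^2+k=0$. Eliminating $J_f$ and $J_g$ yields
$$k=-3|v|^2.\tag{19}$$

The field $\nabla G=H_g\nabla g$ grows at most linearly, so its flow exists for all real times. Along this flow, the nonnegative function $F$ changes at the constant rate $k$. Hence $k=0$, and (19) gives $H_g\nabla f=0$ everywhere.

**Step 3: straight lines.** Let $\Omega$ be the open dense set on which $H_g$ has maximal rank. On $\Omega$, the level sets of $\nabla g$ are submanifolds with tangent spaces $\ker H_g$.

Let $\zeta,\zeta'$ be smooth local sections of this kernel. Differentiate $H_g\zeta=0$ in an arbitrary direction and pair the result with $\zeta'$. This gives $\nabla^3g(\zeta,\zeta',\cdot)=0$. Differentiating $H_g\zeta=0$ along $\zeta'$ then gives $H_g\,\partial_{\zeta'}\zeta=0$. The level sets therefore have zero second fundamental form, and are locally affine subspaces.

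Since $\nabla f(y)\in\ker H_g(y)$, we obtain $\nabla g(y+\tau\nabla f(y))=\nabla g(y)$ for $y\in\Omega$ and small $\tau$. Analyticity in $\tau$ and density of $\Omega$ extend this to all $y$ and $\tau$. Thus
$$g\big(y+\tau\nabla f(y)\big)-g(y)=\tau\,\nabla f(y)\cdot\nabla g(y).$$
By (18), the right side does not depend on $y$. Lemma 1 with $N=2d$ shows that $g$ is adapted to $f$, which is the required orthogonality. ∎

### A.4 Comparisons with Existing Theories

**Factorized conditionals.** The orthogonal factorization of Bradley et al. (2025) makes $C_t$ block diagonal, so it satisfies (3) with value zero. Corollary 1 is a converse to their result. Example 2 shows that this converse needs its dimension hypothesis.

**Feynman–Kac correctors.** The source term $\nabla\varphi_\alpha\cdot\nabla\psi_\beta$ in (17) corresponds to the weight for products in Skreta et al. (2025). Soiffer et al. (2026) use the orthogonality of the score changes under factorization to show that the weights have no effect. That term compares noised scores at a single point. It vanishes in Example 1, so it does not by itself force fixed orthogonal subspaces.

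**Orthogonal embeddings.** Uselis et al. (2026) derive linear, orthogonal representations from compositional generalization in embedding models. Their conclusion is similar in spirit, but it does not concern scores or a noise process.

**Techniques.** Differencing log-densities across regimes to cancel an unknown common term is standard in nonlinear ICA (Hyvärinen et al., 2019; Yao et al., 2022). We use it with strengths as the regimes. Functions that are invariant along the lines $y+\tau\xi(y)$ go back to Gordan and Noether (1876). Identity (19) is a variant of the curvature formula of O'Neill (1966). The flatness of the level sets of a degenerate gradient map is classical (Hartman and Nirenberg, 1959).
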